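# Generalized Chvátal-Gomory closures of irrational polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chvátal-Gomory cuts can be strengthened when the feasible integer points are known to lie in a given set $S$. Dash, Günlük, and Lee proved that the resulting closure of a rational polyhedron in $\operatorname{conv}(S)$ is a rational polyhedron when $S$ is given by variable bounds or by rational linear constraints. We extend these results to irrational data. Let $S$ be the sum of a finite set and a finitely generated monoid in $\mathbb Z^n$. We prove that the closure is a polyhedron for every polyhedron that has a rational recession cone and satisfies an explicit condition on its supporting hyperplanes, which we call tameness. This covers all systems with a rational matrix and a real right-hand side. For full-dimensional polytopes the condition is exact: such a polytope is tame if and only if all its positive integer dilates have polyhedral closures for all such $S$. We also exhibit a polytope in $\mathbb R^4_+$ whose closure with respect to $\mathbb Z^4_+$ is not a polytope.

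## 1 Introduction

A basic question about Chvátal-Gomory cuts [4, 10], or *CG cuts*, is whether adding all of them to a polyhedron leaves a polyhedron. Schrijver [15] proved that it does for rational polyhedra, and asked about irrational polytopes. His question was answered affirmatively by Dunkel and Schulz [9] and by Dadush, Dey, and Vielma [5], who treated all compact convex sets. Braun and Pokutta [3] gave a short proof, and Zhu [16] extended the result to sums of a compact convex set and a rational polyhedral cone.

Stronger cuts are available if the integer points of interest lie in a known set $S\subseteq\mathbb Z^n$. Let $\alpha x\le\beta$ be valid for a polyhedron $P\subseteq\mathbb R^n$, where $\alpha\in\mathbb Z^n$. The corresponding *$S$-CG cut* is
$$\alpha x\le\lfloor\beta\rfloor_{S,\alpha},\qquad\text{where}\quad \lfloor\beta\rfloor_{S,\alpha}=\max\{\alpha s: s\in S,\ \alpha s\le\beta\}$$
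and $\max\emptyset=-\infty$. The *$S$-CG closure* $P_S$ consists of the points of $P$ that satisfy all these cuts. Dunkel and Schulz [8] introduced the cuts for $S=\{0,1\}^n$ and proved that $P_S$ is a rational polytope for every rational polytope $P\subseteq[0,1]^n$. Pokutta [14] considered general $S$.

Dash, Günlük, and Lee [6, Theorem 1.1] proved that $P_S$ is a rational polyhedron if $P\subseteq\operatorname{conv}(S)$ is a rational polyhedron and $S$ is a product of a finite set with copies of $\mathbb Z$ and of integer half-lines. In [7, Theorem 1.1] they proved the same when $S$ is the set of integer points of any rational polyhedron. All these results assume that $P$ is rational. The arguments for irrational polytopes in [3, 5, 9] do not transfer. One reason is that $\beta-\lfloor\beta\rfloor_{S,\alpha}$ can be arbitrarily large. Another is that a facet of $P_S$ may be a limit of $S$-CG cuts without being one [6, Example 2.4].

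In this paper, we determine how far the rationality of $P$ can be relaxed. We call $S$ *finitely generated* if $S=T+M$, where $T\subseteq\mathbb Z^n$ is finite and nonempty and $M$ consists of the nonnegative integer combinations of a finite set $\Delta\subseteq\mathbb Z^n$. The nonempty sets $S$ in [6, 7] have this form (see [13]).

For a hyperplane $H$, let $H_{\mathbb Q}$ be the affine hull of $H\cap\mathbb Q^n$. We count $\emptyset$ and $P$ as faces of $P$, and hyperplanes containing $P$ as supporting hyperplanes.

**Definition 1.1.** *A polyhedron $P$ is* tame *if its recession cone is rational and every supporting hyperplane $H$ satisfies the following.*

*(T1) If a linear function is not constant on $P\cap H\cap\mathbb Q^n$, then its minimizers over $P\cap H_{\mathbb Q}$ form a face of $P$.*

*(T2) If $P\cap H\cap\mathbb Q^n$ is unbounded, then $P\cap H_{\mathbb Q}$ is a face of $P$.*

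For polytopes only (T1) matters. Our main result is the following.

**Theorem 1.2.** *Let $S\subseteq\mathbb Z^n$ be finitely generated, and let $P\subseteq\mathbb R^n$ be a tame polyhedron defined over a subfield $\mathbb K$ of $\mathbb R$. Then $P_S$ is a polyhedron defined over $\mathbb K$.*

We do not assume that $P\subseteq\operatorname{conv}(S)$. Tameness is often easy to check.

**Corollary 1.3.** *Let $S\subseteq\mathbb Z^n$ be finitely generated, and let $P=\{x: a^ix\le b_i,\ i\in I\}$ be a polyhedron with a rational recession cone. Suppose that, for each $i$, either $a^i$ is rational or at most one rational point of $P$ satisfies $a^ix=b_i$. Then $P$ is tame, and $P_S$ is a polyhedron.*

Rational polyhedra qualify, so the case $\mathbb K=\mathbb Q$ contains the two theorems of Dash, Günlük, and Lee quoted above. The corollary also covers:

- every system with a rational matrix and a real right-hand side;
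- every polygon;
- every bounded system with an arbitrary real matrix, provided that each $b_i$ avoids the countable set $\{a^ix:x\in\mathbb Q^n\}$.

In view of [5, 9], one might expect every polytope to have a polyhedral closure. This already fails for nonnegativity constraints.

**Theorem 1.4.** *There is a polytope $P\subseteq\mathbb R^4_+$ with only two irrational vertices such that $P_{\mathbb Z^4_+}$ is not a polytope.*

In fact, Theorem 1.2 cannot be extended to any larger class of full-dimensional polytopes that is closed under integer dilation.

**Theorem 1.5.** *For a full-dimensional polytope $P\subseteq\mathbb R^n$, the following are equivalent.*

*(a) $P$ is tame.*

*(b) $(kP)_S$ is a polytope for every positive integer $k$ and every finitely generated $S\subseteq\mathbb Z^n$.*

*(c) $(kP)_S$ is a polytope for every positive integer $k$ and every set $S=T+\mathbb Z_+e$ with $T\subseteq\mathbb Z^n$ finite, $e\in\mathbb Z^n$, and $kP\subseteq\operatorname{conv}(S)$.*

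Our proofs use several earlier ideas. Lifting cuts from an irrational face by Kronecker's theorem is the method of [3, 5], and Lemma 2.8 adapts the homogeneity lemma of [3]. The treatment of bounded cuts follows the partition argument of [8] and [6, Theorem 2.7]. Reducing a cut modulo its value on a generator of $M$ is an idea from [6, Lemmas 3.3 and 4.10]. Dickson's lemma was applied to closures by Averkov [1] and Zhu [16], and Zhu also argues with subsequences of cuts. The additional difficulty here is that Kronecker's theorem lifts a cut only approximately, while a limiting cut may leave no room for error. Tameness is what supplies this room.

In Section 2, we reformulate the closure and treat cuts with bounded coefficients. In Section 3, we study unbounded sequences of cuts. We prove Theorem 1.2 and Corollary 1.3 in Section 4, and Theorems 1.4 and 1.5 in Section 5. Section 6 lists some remaining questions.

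## 2 Preliminaries

Throughout, $S=T+M$ is finitely generated, and
$$P=\operatorname{conv}(V)+\operatorname{cone}(R),$$
where $V\subseteq\mathbb K^n$ is finite and nonempty and $R\subseteq\mathbb Z^n$ is finite.

We identify a point $x\in\mathbb R^n$ with $(1,x)\in\mathbb R^{n+1}$, and a direction $d$ with $(0,d)$. The elements of $S$ and $V$ are points, and those of $M$ and $R$ are directions. An affine function $\ell$ thus becomes a linear functional on $\mathbb R^{n+1}$, and $\ell(d)$ is the value of its linear part at $d$. We write $\mathbf 1$ for the constant function. We use the maximum norm for functionals and the $1$-norm for vectors. For a subspace $D\subseteq\mathbb R^{n+1}$, the space of functionals vanishing on $D$ is $D^\perp$.

Call $\ell$ *$S$-free* if $\ell(S)\cap(0,1)=\emptyset$. For nonconstant $\ell$, this says that $\{x:0<\ell(x)<1\}$ is a wide split in the sense of [2].

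**Lemma 2.1.** *We have*
$$P_S=\{x\in P:\ \ell(x)\ge1\text{ for every rational $S$-free $\ell$ that is positive on }P\}.\tag{1}$$

*Proof.* Write such an $\ell$ as $(\beta'-\alpha x)/c$ with $\alpha\in\mathbb Z^n$ and $c>0$, and let $\beta=\max_P\alpha x<\beta'$. Any $s\in S$ with $\alpha s\le\beta$ has $\ell(s)>0$, hence $\ell(s)\ge1$. So the $S$-CG cut from $\alpha x\le\beta$ implies $\ell\ge1$.

Conversely, let $\alpha x\le\beta$ be valid for $P$ with $\alpha\in\mathbb Z^n$, and let $\delta$ be an integer with $\lfloor\beta\rfloor_{S,\alpha}\le\delta\le\lfloor\beta\rfloor$. Then $\ell=(\lfloor\beta\rfloor+1-\alpha x)/(\lfloor\beta\rfloor+1-\delta)$ is $S$-free and positive on $P$, and $\ell\ge1$ reads $\alpha x\le\delta$. □

We use (1) as the definition of $P_S$ when $S\subseteq\mathbb Q^n$. It gives $P\cap S\subseteq P_S$, and $(kP)_{kS}=kP_S$ for positive integers $k$.

### 2.1 Examples

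Unlike the CG closure of a polytope, the $S$-CG closure can have irrational facets.

**Example 2.2.** Let $S=\{0,1\}^2$ and $P=\operatorname{conv}\{(0,1),(1,1),(2,-\tau)\}$, where $\tau>2$ is irrational. We claim that
$$P_S=\{x\in[0,1]^2:\ \tau x_1+2x_2\ge2\}.$$
The bounds follow from $S$-CG cuts. For rational $c>\tau/2$, the function $cx_1+x_2$ is $S$-free and positive on $P$. This gives one inclusion.

For the other, three vertices of the right-hand side lie in $P\cap S$, and the fourth is $q=(2/\tau,0)\in P$. Let $\ell$ be $S$-free and positive on $P$. If $\ell(0,0)\ge1$, then $\ell\ge1$ on the square. Otherwise $\ell(0,0)\le0$, so $\ell$ increases in the direction $(2,-\tau)$, and $\ell(q)>\ell(0,1)\ge1$. □

Tameness can fail in dimension three.

**Example 2.3.** Let $P=\operatorname{conv}\{(\sqrt2,-1),(-\sqrt2,1),(1,1)\}\times[0,1]$, and let $H$ be the hyperplane $x_1+\sqrt2x_2=0$. Then $H_{\mathbb Q}$ is the $x_3$-axis. The minimizer of $x_3$ over $P\cap H_{\mathbb Q}$ is the midpoint of an edge of $P$, so (T1) fails. □

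### 2.2 The structure lemma

Let $\mathcal W=\mathcal W(T,M)$ be the set of real $S$-free functionals $\ell$ such that no $m\in M$ has $0<|\ell(m)|<1$. In this subsection $T$ may be empty. We will use two elementary facts.

**(F1)** An arithmetic progression enters $(0,1)$ if it starts at a value at most $0$ and has its step in $(0,1)$. The same holds if it starts at a value at least $1$ and has its step in $(-1,0)$. Hence an $S$-free $\ell$ lies in $\mathcal W$ if it takes both a value at most $0$ and a value at least $1$ on $S$.

**(F2)** Let $\Gamma\subseteq\mathbb R$ be an additive monoid with elements of both signs and no element $\gamma$ with $0<|\gamma|<1$. Then $\Gamma=\sigma\mathbb Z$ for some $\sigma\ge1$.

To see (F2), take $x>0>y$ in $\Gamma$. The ratio $x/y$ is rational, since otherwise $ix+jy$ with $i,j\in\mathbb Z_+$ takes arbitrarily small nonzero values. So $ix+jy=0$ for some positive integers $i,j$. Thus $-x,-y\in\Gamma$, and $\Gamma$ is a discrete group.

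For $\mu\in\mathbb Z^\Delta$ and $\nu\in\mathbb Z^T$, define the rational polyhedron
$$\Pi(\mu,\nu)=\{(\ell,\sigma):\ \sigma\ge1,\ \ \ell(d)=\mu_d\sigma\ \ (d\in\Delta),\ \ 1\le\ell(t)-\nu_t\sigma\le\sigma\ \ (t\in T)\}.$$
Its points satisfy
$$|\mu_d|=|\ell(d)|/\sigma,\qquad |\nu_t|\le|\ell(t)|/\sigma+1.\tag{2}$$

**Lemma 2.4 (Structure lemma).**

*(a) If $\ell\in\mathcal W$ takes both signs on $M$, then $(\ell,\sigma)\in\Pi(\mu,\nu)$ for some $\sigma,\mu,\nu$.*

*(b) If $(\ell,\sigma)\in\Pi(\mu,\nu)$ and $a$ is an integral functional, then $(\ell+\sigma a,\sigma)\in\Pi(\mu',\nu')$ for some $\mu',\nu'$, and $\ell+\sigma a\in\mathcal W$.*

*(c) For each positive integer $N$, the set $\{\ell\in\mathcal W:\|\ell\|\le N\}$ is a finite union of rational polytopes.*

*Proof.* (a) By (F2), $\ell(M)=\sigma\mathbb Z$ with $\sigma\ge1$. Choose $\nu_t$ so that $\ell(t)-\nu_t\sigma\in(0,\sigma]$. This number lies in $\ell(S)$, so it is at least $1$.

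(b) Take $\mu'_d=\mu_d+a(d)$ and $\nu'_t=\nu_t+a(t)$. The values of $\ell+\sigma a$ on $M$ lie in $\sigma\mathbb Z$, and those on $S$ lie in $[1,\sigma]+\sigma\mathbb Z$.

(c) By (a), (b), and (2), the functionals taking both signs on $M$ are covered by the projections of finitely many $\Pi(\mu,\nu)$, and these projections lie in $\mathcal W$.

Now let $\ell$ be nonnegative on $M$; the nonpositive case is symmetric. Then $\ell\in\mathcal W$ if and only if $\ell$ is $S$-free and $\ell(d)\in\{0\}\cup[1,\infty)$ for all $d\in\Delta$. Suppose that the second condition holds and $\ell(t+\sum_dn_dd)\in(0,1)$. After dropping the generators on which $\ell$ vanishes, we have $\sum_dn_d<1+N\|t\|$. So $S$-freeness needs to be tested only on a fixed finite set. We are left with finitely many disjunctions of weak rational inequalities. □

### 2.3 Cuts with bounded coefficients

Let $\mathcal L$ be the set of $\ell\in\mathcal W$ that are positive on $P$. Positivity on $P$ means $\ell>0$ on $V$ and $\ell\ge0$ on $R$. Let $C$ be the rational polyhedron $\operatorname{conv}(S)+\operatorname{cone}(R)$. For a positive integer $N$, put
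$$P^N=\{x\in P\cap C:\ \ell(x)\ge1\text{ for all }\ell\in\mathcal L\text{ with }\|\ell\|\le N\}.$$

**Lemma 2.5.** *Each $P^N$ is a polyhedron defined over $\mathbb K$ that contains $P_S$. In particular, $\ell\ge1$ is valid for $P_S$ for every $\ell\in\mathcal L$, rational or not. If $P_S\ne\emptyset$, then $P_S=\bigcap_NP^N$.*

*Proof.* Let $\alpha x\le\delta$ be valid for $C$, with $\alpha$ integral. Then $\alpha x$ is bounded above on $P$, and the resulting $S$-CG cut has right-hand side at most $\delta$. Hence $P_S\subseteq C$.

By Lemma 2.4(c), the functionals defining $P^N$ form a finite union of sets $U=\{\ell\in W:\ell>0\text{ on }V\}$. Here $W$ is a rational polytope that incorporates the conditions on $R$. As $U$ is relatively open in $W$, its rational points are dense in it. So (1) gives $\ell\ge1$ on $P_S$ for all $\ell\in U$. If $U\ne\emptyset$, its closure is the polytope $\{\ell\in W:\ell\ge0\text{ on }V\}$. The finitely many vertices of this polytope have coordinates in $\mathbb K$ and define the same set as all of $U$. This proves the first two statements.

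Finally, consider a functional $\ell\notin\mathcal W$ that occurs in (1). By (F1), either $\ell\ge1$ on $S$ or $\ell\le0$ on $S$. In the first case, $\ell\ge1$ is valid for $C$. In the second, every positive rational multiple of $\ell$ occurs in (1), so $P_S=\emptyset$. □

### 2.4 The closure near a face

Kronecker's theorem [11, Theorem 444] states that if $u_1,\dots,u_r$ are linearly independent over $\mathbb Q$, then $\{\tau(u_1,\dots,u_r):\tau\ge\tau_0\}+\mathbb Z^r$ is dense in $\mathbb R^r$ for every $\tau_0$. We use it in the following form.

**Lemma 2.6.** *Let $u$ be a functional, let $B$ be the span of the rational vectors in its kernel, and let $\Lambda$ be the lattice of integral functionals in $B^\perp$. For every $g\in B^\perp$ and $\varepsilon>0$, there are arbitrarily large $\tau$ for which some $a\in\Lambda$ satisfies $\|a-g-\tau u\|<\varepsilon$.*

*Proof.* The lattice $\Lambda$ spans $B^\perp$. The coordinates of $u$ in a basis of $\Lambda$ are independent over $\mathbb Q$, since a rational relation would give a rational vector in $\ker u$ outside $B$. □

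**Lemma 2.7.** *Let $D\subseteq\mathbb R^{n+1}$ be a subspace, and let $X$ be a finite set with $\operatorname{conv}(X)\cap D=\emptyset$. Then some $u\in D^\perp$ is positive on $X$ and nonzero at every rational vector outside $D$.*

*Proof.* By separation, the functionals in $D^\perp$ that are positive on $X$ form a nonempty open subset of $D^\perp$. It is not covered by countably many proper subspaces. □

We call such a functional $u$ *generic for $(D,X)$*.

**Lemma 2.8.** *If $H$ is a supporting hyperplane of $P$, then $P^N\cap H\subseteq\operatorname{aff}(P\cap H\cap\mathbb Q^n)$ for all large $N$.*

*Proof.* We first show that $P^N\cap H\subseteq H_{\mathbb Q}$ for large $N$. Write $H=\{x:u(x)=0\}$ with $u\ge0$ on $P$, and let $B,\Lambda$ be as in Lemma 2.6. The points lying in $B$ are exactly those of $H_{\mathbb Q}$.

Choose finitely many $g_j\in B^\perp$ with $|g_j|<1$ on $V$ whose convex hull is a neighborhood of $0$ in $B^\perp$. By Lemma 2.6, after a small perturbation that preserves these properties, we have $a_j=g_j+\tau_ju\in\Lambda$ with $\tau_j$ as large as we wish. Then $a_j>-1$ on $V$. Also $a_j\ge0$ on $R$, because each $r\in R$ either lies in $B$ or has $u(r)>0$.

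Thus $a_j+\mathbf 1\in\mathcal L$, and $a_j\ge0$ on $P^N$ for large $N$. A point $x\in P^N\cap H$ therefore has $g_j(x)\ge0$ for all $j$. This forces $x\in B$.

The smallest face $G$ of $P$ containing $P^N\cap H$ is independent of $N$ for large $N$. We may assume that $G\neq\emptyset$. Let $D$ be its linear span in $\mathbb R^{n+1}$, which is a proper subspace. A function exposing $G$ shows that Lemma 2.7 applies to $D$ and $X=(V\cup R)\setminus D$. A generic functional then defines a supporting hyperplane $H'\supseteq G$ with $H'_{\mathbb Q}\subseteq\operatorname{aff}(G)$.

By the first part, $P^N\cap H\subseteq H'_{\mathbb Q}$ for large $N$. The convex set $P^N\cap H$ meets the relative interior of $G$, so $G$ contains a nonempty relatively open subset of $H'_{\mathbb Q}$. The rational points of that subset span $H'_{\mathbb Q}$ and lie in $P\cap H$. □

## 3 Sequences of $S$-CG cuts

Our sequences are indexed by infinite subsets of $\mathbb N$, and subsequences keep their original indices.

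**Lemma 3.1.** *Every sequence of functionals has a subsequence $(\ell_k)$ such that $\ell_k(x)$ converges in $[-\infty,+\infty]$ for every vector $x$.*

*Proof.* This is clear for a bounded sequence. Otherwise we may assume that $\|\ell_k\|\to\infty$ and $\ell_k/\|\ell_k\|\to u\ne0$. Then $\ell_k(x)\to\pm\infty$ outside $\ker u$, and we apply induction on the dimension to the restrictions to $\ker u$. □

For the rest of this section, fix such a sequence in $\mathcal W$, and a finite set $X$ on which $\ell_k\to+\infty$. Let $D$ be the subspace on which the limit is finite. Let $B$ be the span of $D\cap\mathbb Q^{n+1}$, and let $\Lambda$ be the lattice of integral functionals in $B^\perp$.

Since $\ell_k\to+\infty$ on $\operatorname{conv}(X)$, there are generic functionals for $(D,X)$. For each of them, Lemma 2.6 holds with the present $B$ and $\Lambda$.

### 3.1 The lifting lemma

We want to replace $(\ell_k)$ by a bounded sequence in $\mathcal W$ with the same restrictions to $B$, while keeping as much freedom as possible outside $B$. The next definition records the constraints that must be respected.

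**Definition 3.2.** *A* model *is a triple $(u,\Pi,E)$ with the following properties.*

- *The functional $u$ is generic for $(D,X)$.*
- *$\Pi$ is a polyhedron of pairs $(\pi,\sigma)$, where $\pi$ is a functional and $\sigma\ge1$.*
- *Either $E=\emptyset$, or $E=T^-+M_0$, where $T^-$ is a nonempty finite set of integer points on which $u$ has a constant nonzero sign, and $M_0\subseteq B$ is a finitely generated monoid of integer directions. In the second case, $\Pi$ is invariant under adding elements of $B^\perp$ to $\pi$.*

*A convergent sequence $(\pi_k,\sigma_k)$ in $\Pi$ is* admissible *if, for each $s\in E$, the set $\pi_k(s)+\sigma_k\mathbb Z$ misses $(0,1)$ for all large $k$.*

**Lemma 3.3 (Lifting lemma).** *There is a model with the following properties.*

*(a) Some admissible sequence satisfies $\pi_k=\ell_k$ on $B$ for all its indices $k$.*

*(b) For every $\rho>0$ there is $\tau_0$ such that the following holds. Let $(\pi_k,\sigma_k)$ be admissible with $\|\lim\pi_k\|\le\rho$. Let $a\in\Lambda$ satisfy $\|a-\tau u\|\le\rho$ for some $\tau\ge\tau_0$. Then $\pi_k+\sigma_ka\in\mathcal W$ for all large $k$.*

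*Proof.* Pass to a subsequence on which the sign of $\ell_k(d)$ is constant for each $d\in\Delta$. The functionals $\ell_k$ are bounded on $B$, and $\Lambda$ spans $B^\perp$. So, for any numbers $\sigma_k\ge1$, there are $a_k\in\Lambda$ such that
$$\ell_k/\sigma_k-a_k\ \text{ is bounded.}\tag{3}$$

*Case 1: $\ell_k$ takes both signs on $M$.* Choose $\sigma_k$ by Lemma 2.4(a) and $a_k$ by (3). By Lemma 2.4(b) and (2), infinitely many pairs $(\ell_k-\sigma_ka_k,\sigma_k)$ lie in a single polyhedron $\Pi=\Pi(\mu,\nu)$. For these $k$, the polyhedra
$$\{(\pi,\sigma)\in\Pi:\ \pi=\ell_k\text{ on }B\}$$
are nonempty, have a common constraint matrix, and have bounded right-hand sides.

By Hoffman's bound [12], the distance from a point to a nonempty polyhedron is at most its largest constraint violation times a constant depending only on the matrix. So we can select a bounded sequence from these polyhedra, and then a convergent subsequence. Take $E=\emptyset$ and any generic $u$. Then (a) holds, and (b) follows from Lemma 2.4(b).

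*Case 2: $\ell_k\ge0$ on $M$.* Let $M_0$ and $M_1$ be the monoids generated by $\Delta_0=\Delta\cap B$ and $\Delta_1=\Delta\setminus B$. Then $\ell_k\to+\infty$ on $\Delta_1$. Put $S_1=T+M_1$, so that $S=S_1+M_0$.

By Dickson's lemma, the points of $S_1$ at which $\ell_k\to+\infty$ all lie in $T^++M_1$, for some finite set $T^+$ of such points. Let $u$ be generic for $(D,X\cup T^+\cup\Delta_1)$, and put
$$T^0=\{s\in S_1:u(s)=0\}=S_1\cap B,\qquad T^-=\{s\in S_1:u(s)<0\}.$$
Both sets are finite, since $u>0$ on $\Delta_1$. For the same reason, there is $c>0$ with
$$|u(x)|\ge c\|x\|\qquad\text{for all }x\in(S_1\setminus B)\cup\Delta_1.\tag{4}$$
A point of $T^-$ lies neither in $D$ nor in $T^++M_1$. Hence $\ell_k\to-\infty$ on $T^-$.

Let $\bar\ell_k$ be the composition of $\ell_k$ with the orthogonal projection onto $B$. This is a convergent sequence in $\mathcal W(T^0,M_0)$. By Lemma 2.4(c), infinitely many of its terms lie in one polytope $W\subseteq\mathcal W(T^0,M_0)$. Adding constraints to $W$, we may assume that each $d\in\Delta_0$ has either $\pi(d)=0$ for all $\pi\in W$, or $\pi(d)\ge1$ for all $\pi\in W$. Put
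$$\Pi=(W+B^\perp)\times[1,\infty).$$

If $T^-=\emptyset$ or $W$ vanishes on $M_0$, let $E=\emptyset$. Then $(\bar\ell_k,1)$ proves (a).

Otherwise let $E=T^-+M_0$, and choose $d\in\Delta_0$ with $\sigma_k=\ell_k(d)\ge1$. These numbers converge. By (3), the functionals $\pi_k=\ell_k-\sigma_ka_k$ converge along a subsequence. For $s\in E$, we have $s+\mathbb Z_+d\subseteq S$, and $\ell_k(s)\le0$ for large $k$. For those $k$, the set $\pi_k(s)+\sigma_k\mathbb Z=\ell_k(s)+\sigma_k\mathbb Z$ misses $(0,1)$. This proves (a).

For (b), let $(\pi,\sigma)$ be the limit of the given sequence, and write $\ell'_k=\pi_k+\sigma_ka$. The limit of $\ell'_k$ is within $2\sigma\rho$ of $\sigma\tau u$. Take $\tau_0=(2\rho+2)/c$. By (4), for all large $k$, the value $\ell'_k(x)$ has the sign of $u(x)$ and absolute value at least $1$, simultaneously for all $x\in(S_1\setminus B)\cup\Delta_1$. In particular, $\ell'_k(d)\in\{0\}\cup[1,\infty)$ for all $d\in\Delta$.

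It remains to show that $\ell'_k(s+m)\notin(0,1)$ for $s\in S_1$ and $m\in M_0$.

- If $u(s)>0$, the value is at least $1$.
- If $s\in T^0$, the claim follows from $W\subseteq\mathcal W(T^0,M_0)$.
- If $s\in T^-$ and $E=\emptyset$, the value equals $\ell'_k(s)\le-1$.
- Let $s\in T^-$ and $E\neq\emptyset$. Drop from $m$ the generators on which $W$ vanishes. If the value is less than $1$, the remaining coefficients of $m$ are bounded independently of $k$. So only a fixed finite subset of $E$ matters. On this subset, $\ell'_k(s+m)\in\pi_k(s+m)+\sigma_k\mathbb Z$ avoids $(0,1)$ for large $k$, by admissibility.

*Case 3: $\ell_k\le0$ on $M$.* The reflection $\ell\mapsto\mathbf 1-\ell$ preserves $\mathcal W$. Apply Case 2 to $(\mathbf 1-\ell_k)$ and $-X$. Then replace $u$ by $-u$, and each $(\pi,\sigma)\in\Pi$ by $(\mathbf 1-\pi,\sigma)$. □

### 3.2 The magnification lemma

An admissible sequence may carry information that disappears in the limit. We can either recover this information by magnification, or move the sequence freely within an open set.

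**Lemma 3.4 (Magnification lemma).** *Let $z_k=(\pi_k,\sigma_k)$ be admissible, with limit $z=(\pi,\sigma)$. Suppose that $\varepsilon_k>0$, $\varepsilon_k\to0$, and $(z_k-z)/\varepsilon_k\to(\pi',\sigma')$. Then at least one of the following holds.*

*(i) For all sufficiently small $\kappa>0$, the sequence $z+\kappa(z_k-z)/\varepsilon_k$ is admissible.*

*(ii) There is a nonempty relatively open set $U\subseteq\pi+B^\perp$ such that $(\hat\pi_k,\sigma_k)$ is admissible whenever $\hat\pi_k\in\pi_k+B^\perp$ converges to a point of $U$.*

*Proof.* Near $z$, the polyhedron $\Pi$ agrees with its tangent cone at $z$. So the sequence in (i) lies in $\Pi$ for small $\kappa$, and we are done if $E=\emptyset$.

Let $E=T^-+M_0$. Write $L(x,j)=\pi(x)+j\sigma$, and define $L_k$ and $L'$ in the same way from $(\pi_k,\sigma_k)$ and $(\pi',\sigma')$. Admissibility implies that $L(E\times\mathbb Z)$ misses $(0,1)$. The monoid $L(M_0\times\mathbb Z)$ contains $\sigma\mathbb Z$. By (F1) and (F2), it equals $\sigma_0\mathbb Z$ for some $\sigma_0\ge1$. Thus
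$$L(E\times\mathbb Z)=\pi(T^-)+\sigma_0\mathbb Z.\tag{5}$$

Suppose first that some $(m,j)\in M_0\times\mathbb Z$ has $L(m,j)=0$ and $L'(m,j)>0$. We claim that the set (5) misses $0$. Otherwise $L(s,j')=0$ for some $s\in E$ and $j'\in\mathbb Z$. For a large fixed $i$, the pair $(s+im,j'+ij)$ then has $L=0$ and $L'>0$. So $L_k\in(0,1)$ at this pair for all large $k$, contradicting admissibility. In the same way, the set (5) misses $1$ if $L(m,j)=0$ and $L'(m,j)<0$.

In either situation, the set
$$U=\{\hat\pi\in\pi+B^\perp:\ (\hat\pi(T^-)+\sigma_0\mathbb Z)\cap[0,1]=\emptyset\}$$
is relatively open. As $u$ has constant sign on $T^-$, it contains $\pi+\varepsilon u$ or $\pi-\varepsilon u$ for small $\varepsilon>0$. For $\hat\pi\in U$, we have $\hat\pi=\pi$ on $M_0$, so $\hat\pi(E)+\sigma\mathbb Z$ misses $[0,1]$. Together with the invariance of $\Pi$, this gives (ii).

We may therefore assume that $L'(m,j)=0$ whenever $L(m,j)=0$, for $(m,j)\in M_0\times\mathbb Z$. For each $m\in M_0$, the ratio $\pi(m)/\sigma$ is rational, so $L(im,j)=0$ for some integers $i\ge1$ and $j$. It follows that $\pi'(m)=(\sigma'/\sigma)\pi(m)$. Hence $L'-(\sigma'/\sigma)L$ takes only finitely many values on $E\times\mathbb Z$. In particular, $|L'|$ is bounded there by a constant times $1+|L|$.

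By (5), the values of $L$ outside $[0,1]$ are bounded away from $[0,1]$. So, for all small $\kappa>0$, the implication
$$L\notin[0,1]\ \Longrightarrow\ L+\kappa L'\notin[0,1]$$
holds throughout $E\times\mathbb Z$.

Fix $s\in E$ and $j\in\mathbb Z$. If $L(s,j)\notin[0,1]$, the magnified value $L+\kappa(L_k-L)/\varepsilon_k$ is eventually outside $[0,1]$. If $L(s,j)=0$, then eventually $L_k(s,j)\le0$, and the magnified value is also at most $0$. The case $L(s,j)=1$ is symmetric. For fixed $s$, only finitely many $j$ matter. This proves (i). □

## 4 $S$-CG closure when $P$ is tame

*Proof of Theorem 1.2.* We may assume that $P_S\ne\emptyset$. By Lemma 2.5, it suffices to show that $P_S=P^N$ for some $N$. Suppose not. Then for every $k$ there is $\ell_k\in\mathcal L$ such that $\ell_k\ge1$ is not valid for $P^k$. The sets $P^N$ decrease, so we obtain a contradiction if a single $P^N$ satisfies infinitely many of these inequalities.

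Pass to a subsequence as in Lemma 3.1, and define $D,B,\Lambda$ as in Section 3. Since $\ell_k\ge0$ on $V\cup R$, it tends to $+\infty$ on $X=(V\cup R)\setminus D$. Let $(u,\Pi,E)$ be a model given by Lemma 3.3. Then $u\ge0$ on $P$, and
$$F=\{x\in P:u(x)=0\}=P\cap D$$
is a face of $P$. Moreover, $\ell_k(x)\to+\infty$ for every $x\in P\setminus F$.

It is enough to find $N$ such that $\ell_k\ge1$ on $P^N\cap F$ for infinitely many $k$. Indeed, $P^N$ is generated by finitely many points and directions. Each $\ell_k$ is nonnegative on the directions, and $\ell_k\to+\infty$ at the points outside $F$.

There is nothing to prove if $F=\emptyset$. If $u=0$, then $D=\mathbb R^{n+1}$ and $(\ell_k)$ is bounded, so we are done as well. Otherwise $H=\{x:u(x)=0\}$ is a supporting hyperplane, and $P\cap B=P\cap H_{\mathbb Q}$. Let $A=\operatorname{aff}(F\cap\mathbb Q^n)\subseteq B$. By Lemma 2.8, it remains to prove:

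$$\text{there is $N$ such that $\ell_k\ge1$ on $P^N\cap A$ for infinitely many $k$.}\tag{6}$$

We may assume that $A\ne\emptyset$. Call a convergent sequence $z_k=(\pi_k,\sigma_k,g_k)$, where $g_k$ is a functional, a *surrogate* if:

- (S1) $(\pi_k,\sigma_k)$ is admissible;
- (S2) $g_k=\pi_k$ on $B$, and $g_k>0$ on $F$;
- (S3) on $A$, the function $g_k-1$ is a positive multiple of $\ell_k-1$.

Surrogates exist: take the sequence in Lemma 3.3(a), and let $g_k$ be $\ell_k$ composed with the orthogonal projection onto $D$. Choose a surrogate whose terms have an affine hull of least dimension, and let $z=(\pi,\sigma,g)$ be its limit. Then $g=\pi$ on $B$, and $g\ge0$ on $F$.

By (S3), statement (6) follows once we find a bounded sequence $\ell'_k\in\mathcal L$ with $\ell'_k=g_k$ on $B$.

**Claim 1.** *If $G=\{x\in P\cap B:g(x)=0\}$ is a face of $P$, then (6) holds.*

*Proof of Claim.* Let $V_0=\{v\in(V\cap D)\setminus B:g(v)=0\}$. A point of $\operatorname{conv}(V_0)\cap B$ would lie in the face $G$, which would force an element of $V_0$ into $G\subseteq B$. So there is no such point, and Lemma 2.7 gives $w\in B^\perp$ positive on $V_0$. For small $\varepsilon>0$, the functional $g'=g+\varepsilon w$ is positive on $(V\cap D)\setminus B$.

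Apply Lemma 2.6 to $(g'-\pi)/\sigma\in B^\perp$. We obtain $a\in\Lambda$ and $\tau$ with $\pi+\sigma a$ as close to $g'+\sigma\tau u$ as we wish, and $\tau$ as large as we wish. We can thus make $\pi+\sigma a$ positive on both $(V\cap D)\setminus B$ and $X$. As $R$ is rational, the union of these two sets is $(V\cup R)\setminus B$.

The norm $\|a-\tau u\|$ is bounded independently of $\tau$. So Lemma 3.3(b) gives $\ell'_k=\pi_k+\sigma_ka\in\mathcal W$ for large $k$. These functionals are eventually positive on $(V\cup R)\setminus B$. On $B$ they equal $g_k$, which by (S2) is positive on $V\cap B$ and nonnegative on $R\cap B$. Hence $\ell'_k\in\mathcal L$ for large $k$, and (6) follows. □

**Claim 2.** *Statement (6) holds unless $F$ is bounded and $g\equiv1$ on $A$.*

*Proof of Claim.* Suppose that $F$ is unbounded. It has a rational point and a rational recession direction, so $F\cap\mathbb Q^n$ is unbounded. By (T2), $P\cap B$ is a face of $P$. Hence so is its face $G$, and Claim 1 applies.

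Suppose that $g$ is not constant on $A$. Then $G$ is empty or is the set of minimizers of $g$ over $P\cap H_{\mathbb Q}$. By (T1), Claim 1 applies again.

Finally, let $F$ be bounded and $g\equiv c\ne1$ on $A$. Then $g_k\to c$ uniformly on $P\cap A$. If $c>1$, then (6) follows from (S3). If $c<1$, then some $\ell_k$ is less than $1$ throughout $P\cap A$. So $P^N\cap A=\emptyset$ for $N\ge\|\ell_k\|$. □

Now let $F$ be bounded and $g\equiv1$ on $A$. If $z_k=z$ infinitely often, then $\ell_k\equiv1$ on $A$ for these $k$, and (6) holds.

Otherwise, put $\varepsilon_k=\|z_k-z\|_\infty$. Pass to a subsequence on which $\varepsilon_k>0$, the vectors $(z_k-z)/\varepsilon_k$ converge, and one fixed coordinate of these vectors is constantly $1$ or constantly $-1$. Apply Lemma 3.4 to $(\pi_k,\sigma_k)$.

Suppose that alternative (i) holds. We claim that
$$\tilde z_k=z+\kappa(z_k-z)/\varepsilon_k$$
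is a surrogate for small $\kappa>0$. Property (S1) is (i), and (S3) is preserved because $g\equiv1$ on $A$. Equality on $B$ in (S2) is preserved by linearity. For positivity, consider $v\in V\cap D$. If $g(v)=0$, the new value at $v$ is a positive multiple of $g_k(v)$. If $g(v)>0$, the new value is positive for small $\kappa$. This proves the claim.

The terms $\tilde z_k$ lie in the affine hull of the $z_k$, which contains $z$. By the choice of the fixed coordinate, they also lie in a hyperplane that misses $z$. This contradicts the minimality of the dimension.

So alternative (ii) holds. Fix $\pi^*\in U$, and apply Lemma 2.6 to $(g-\pi^*)/\sigma\in B^\perp$. We obtain arbitrarily large $\tau$ and $a\in\Lambda$ such that $g+\sigma\tau u-\sigma a$ lies in $U$ and within distance $1$ of $\pi^*$. By (ii), the functionals
$$\hat\pi_k=g_k+\sigma\tau u-\sigma_ka$$
form an admissible sequence together with $\sigma_k$.

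Both $\|\lim\hat\pi_k\|$ and $\|a-\tau u\|$ are bounded independently of $\tau$. So, for large $\tau$ and then large $k$, Lemma 3.3(b) gives
$$\ell'_k=\hat\pi_k+\sigma_ka=g_k+\sigma\tau u\in\mathcal W.$$
This functional equals $g_k$ on $D$, and it is positive on $X$ if $\tau$ is large enough. Thus $\ell'_k\in\mathcal L$, and (6) holds. The proof is complete. □

*Proof of Corollary 1.3.* Let $H$ be a supporting hyperplane, and let $F=P\cap H$. If $F$ has at most one rational point, (T1) and (T2) are vacuous. Otherwise every inequality that is tight on all of $F$ has a rational normal, and hence a rational right-hand side. So $\operatorname{aff}(F)$ is rational, and $P\cap H_{\mathbb Q}=F$. Every face of $F$ is a face of $P$, so $P$ is tame. □

## 5 $S$-CG closure when $P$ is not tame

To show that a closure is not a polytope, we use the fact that its facets would have to be limits of cuts. A general statement of this kind is [16, Lemma 5]. We need the following version.

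**Lemma 5.1.** *Let $P$ be a polytope and $S\subseteq\mathbb Q^n$, and suppose that $P_S$ is a full-dimensional polytope. Let $o\in P$, $o'\in P_S$, and $q\in(o,o']$, and suppose that $[o,q)$ misses $P_S$. Then there is an $S$-free $\ell$ such that*
$$\ell\ge0\text{ on }P,\qquad \ell\ge1\text{ on }P_S,\qquad \ell(o)<\ell(q)\le1.$$

*Proof.* Let $q'\in[q,o']$ be the first point of $P_S$ on the segment from $o$ to $o'$. Some facet inequality $\phi\ge0$ of $P_S$ has $\phi(q')=0>\phi(o)$. Let $x^*$ be a relative interior point of this facet. An inequality valid for $P$ and tight at $x^*$ is a nonnegative multiple of $\phi\ge0$, which is not valid for $P$. Hence $x^*$ is an interior point of $P$.

Choose $x_i\in P\setminus P_S$ with $x_i\to x^*$. By (1), there are $S$-free $\ell_i$, positive on $P$, with $\ell_i(x_i)<1$. Let $\mu_i=\min_P\ell_i\in(0,1)$, and replace $\ell_i$ by $(\ell_i-\mu_i)/(1-\mu_i)$. The new function is $S$-free, defines the same cut, and has minimum $0$ on $P$.

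The $\ell_i$ are nonnegative on a ball around $x^*$ and satisfy $\ell_i(x_i)<1$, so they are bounded. An accumulation point $\ell$ is $S$-free, has minimum $0$ on $P$, is at least $1$ on $P_S$, and has $\ell(x^*)=1$. Therefore $\ell=1+c\phi$ with $c>0$, and the conclusion follows. □

### 5.1 Nonnegative integer points

*Proof of Theorem 1.4.* Let $S=\mathbb Z^4_+$, with coordinates $(x,y_1,y_2,z)$. Let $P$ be the convex hull of the five affinely independent points
$$s^0=(0,3,3,2),\quad s^1=(1,1,1,2),\quad s^2=(0,4,3,2),\quad s^3=(0,3,4,2),\quad s^4=(0,4,3,0)$$
and the two points $p\pm\theta$, where
$$p=(\tfrac54,\tfrac12,\tfrac12,1),\qquad\theta=\tfrac14(0,\sqrt2,-1,0).$$
Then $P\subseteq\mathbb R^4_+$, and $P_S$ is full-dimensional. Put $\eta_i=y_i+2x-3$ for $i=1,2$. Both functions vanish at $s^0$, $s^1$, and $p$.

Given $\varepsilon>0$, choose integers $a_1,a_2\ge2$ with $(1+\varepsilon)|\sqrt2a_1-a_2|<\varepsilon$. Define
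$$j=z-1+a_1\eta_1+a_2\eta_2,\qquad \ell_\varepsilon=(1+\varepsilon)j+\varepsilon(x-1).$$
On $S$, the function $j$ is integral. If $j\ge1$, then $\ell_\varepsilon\ge1$. If $j\le0$, then $x\le1$, because $x\ge2$ forces $\eta_1,\eta_2\ge1$; hence $\ell_\varepsilon\le0$. So $\ell_\varepsilon$ is $S$-free.

We have $j\ge1$ at $s^0,\dots,s^4$, and
$$\ell_\varepsilon(p\pm\theta)=\tfrac14\bigl(\varepsilon\pm(1+\varepsilon)(\sqrt2a_1-a_2)\bigr)>0.$$
Taking $\varepsilon$ rational, we conclude from (1) that $\ell_\varepsilon\ge1$ on $P_S$. Letting $\varepsilon\to0$ shows that $z\ge2$ at all points of $P_S$ with $\eta_1=\eta_2=0$. Thus $q=(s^0+s^1)/2$ lies in $P_S$, while $[p,q)$ misses $P_S$.

Suppose that $P_S$ is a polytope, and let $\ell$ be given by Lemma 5.1 with $o=p$ and $o'=q$. Then $\ell(s^0)=\ell(s^1)=1$, so
$$\ell=1+c(z-2)+\gamma_1\eta_1+\gamma_2\eta_2$$
for some $c>0$ and $\gamma_1,\gamma_2\in\mathbb R$. At $(0,3,3,1)\in S$ the value is $1-c<1$, and hence $c\ge1$. Nonnegativity at $p\pm\theta$ now gives $c=1$ and $\gamma_2=\sqrt2\gamma_1$. Also $\ell(s^4)\ge1$ gives $\gamma_1\ge2$.

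At the points $(0,2,3,z)$ and $(0,3,2,z)$ with $z\in\mathbb Z_+$, the values of $\ell$ are $z-1-\gamma_1$ and $z-1-\gamma_2$. They avoid $(0,1)$ only if $\gamma_1$ and $\gamma_2$ are both integers. This contradicts $\gamma_2=\sqrt2\gamma_1\ne0$. □

### 5.2 The characterization

The same obstruction can be built into every full-dimensional polytope that is not tame.

*Proof of Theorem 1.5.* Dilation by a positive integer preserves tameness, so (a) implies (b) by Theorem 1.2. Clearly (b) implies (c).

Suppose that $P$ is not tame. We construct a finite set $T\subseteq\mathbb Q^n$ and a rational direction $e$ such that $S=T+\mathbb Z_+e$ satisfies $P\subseteq\operatorname{conv}(S)$ and $P_S$ is not a polytope. Multiplying by a common denominator then shows that (c) fails.

Let $H=\{x:u(x)=0\}$ violate (T1), where $u\ge0$ on $P$, and let $Y$ be the direction space of $H_{\mathbb Q}$. There are rational points $o,o'\in P\cap H$ and an affine function $\lambda$ on $H_{\mathbb Q}$ with the following properties:

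- $\lambda(o)<\lambda(o')$;
- $\lambda$ has minimum $0$ on $P\cap H_{\mathbb Q}$;
- the set $G$ of its minimizers is not a face of $P$.

As $G$ is a face of $P\cap H_{\mathbb Q}$, there are $p^0\in G$ and a direction $\theta\notin Y$ with $p^0\pm\theta\in P$. Put $d=o'-o$.

*Step 1: Normalizing $\lambda$.* Scale $\lambda$ to have value $1$ at the midpoint $q$ of $[o,o']$, and take $p$ in the relative interior of $G$. Let $Y_G$ be the direction space of $G$. Choose a basis $w^1,\dots,w^h$ of a complement of $Y_G$ in $Y$ such that $\lambda(w^i)=1$ for all $i$ and the average of the $w^i$ is $q-p$. For example, take the vertices of a simplex centered at $q-p$ whose direction space complements $Y_G$ in $\{y\in Y:\lambda(y)=0\}$.

Now perturb the $w^i$ slightly to rational vectors of $Y$. Redefine $\lambda$ by the conditions $\lambda=0$ on $G$ and $\lambda(w^i)=1$. Redefine $q$ as the point of the line through $o$ and $o'$ at which $\lambda=1$.

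By continuity, $\lambda(d)>0$, and $\lambda$ remains positive at the vertices of $P\cap H_{\mathbb Q}$ outside $G$. Also by continuity,
$$q=o+\beta d=p+\sum_ic_iw^i,\qquad \tfrac13<\beta<1,\qquad c_i>0,\tag{7}$$
for a new point $p$ in the relative interior of $G$. Applying $\lambda$ gives $\sum_ic_i=1$.

*Step 2: Constructing $S$.* Let $e=Jd$, where the positive integer $J$ is so large that $\sigma=\lambda(e)\ge1$. We need three more ingredients.

First, since $\lambda(o')>1$, there is a finite set $O\subseteq H_{\mathbb Q}$ of rational points, with $o'\in O$ and $\lambda>1$ on $O$, whose convex hull contains a closed ball of some radius $\delta>0$ around $o'$ in $H_{\mathbb Q}$.

Second, choose a finite set $\Omega$ of rational vectors with
$$\{w^1,\dots,w^h,e\}\subseteq\Omega\subseteq\operatorname{conv}\{w^1,\dots,w^h,e\},$$
such that any two elements are joined by a chain in $\Omega$ with steps of length at most $\delta/2$. Note that $\lambda(\Omega)\subseteq[1,\sigma]$.

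Third, choose a rational basis $f^1,\dots,f^r$ of a complement of $Y$ among all directions. The numbers $u_j=u(f^j)$ are independent over $\mathbb Q$, since a relation would give a rational point of $H$ outside $H_{\mathbb Q}$. After changing signs, we may assume that $u_j>0$. Write
$$\theta=\xi+\sum_j\theta_jf^j,\qquad\xi\in Y,$$
and assume without loss of generality that $\theta_1\ne0$. Let $\Theta$ be the additive group generated by the numbers $\theta_j\lambda(o)$ and $\theta_j\sigma$.

Replacing $f^1$ by $f^1+\zeta e$, with $\zeta\in\mathbb Q$, leaves the $u_j$, the $\theta_j$, and $\Theta$ unchanged. It changes $\lambda(\xi)$ by $-\zeta\theta_1\sigma$. A finitely generated abelian group contains no coset of a copy of $\mathbb Q$, so we can arrange that
$$\lambda(\xi)\notin\Theta.\tag{8}$$

Let $T=T_1\cup T_2^+\cup T_2^-\cup T_3$, where
$$T_1=O+\{id/3:\ i=0,\dots,3J-1\},\qquad T_2^\pm=\bigcup_{j=1}^r\,(o\pm f^j-e+\Omega).$$
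The set $T_3$ is a finite set of rational points with $u>0$, chosen with two properties. It contains $n+1$ affinely independent interior points of $P$, and its convex hull contains $2P-(o-f^1)$. The latter is possible because this compact set lies in $\{u>0\}$.

Put $S=T+\mathbb Z_+e$. Since $o-f^1\in T_2^-$, we have $P\subseteq\operatorname{conv}(S)$. Also $o'\in P_S$, and $P_S$ is full-dimensional.

*Step 3: The segment $[o,q)$ misses $P_S$.* By Farkas' lemma, $\lambda$ extends to an affine function $\bar\lambda$ that is nonnegative on $P$. Let $y_j$ be the affine function that vanishes on $H_{\mathbb Q}$, has $y_j(f^j)=1$, and has $y_j(f^i)=0$ for $i\ne j$. Then $u=\sum_ju_jy_j$.

For $\varepsilon>0$, consider
$$\ell=\bar\lambda+\varepsilon+\sum_j\gamma_jy_j,\qquad\text{where }\gamma_j\in\bar\lambda(o-f^j)+\varepsilon+\sigma\mathbb Z.$$
Then $\ell(e)=\sigma$ and $\ell(o-f^j)\in\sigma\mathbb Z$. So the values of $\ell$ on $T_2^-+\mathbb Z_+e$ lie in $[1,\sigma]+\sigma\mathbb Z$. Moreover, $\ell>1$ on $T_1$.

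By Kronecker's theorem, we can choose the $\gamma_j$ so that $\ell$ is arbitrarily close to $\bar\lambda+\varepsilon+\tau u$, with $\tau$ arbitrarily large. Then $\ell>0$ on $P$, and $\ell\ge1$ on $T_2^+\cup T_3$. Hence $\ell\in\mathcal L$.

By Lemma 2.5, applied after clearing denominators in $S$, we get $\lambda+\varepsilon\ge1$ on $P_S\cap H_{\mathbb Q}$. Letting $\varepsilon\to0$ completes this step.

*Step 4: The closure is not a polytope.* Suppose that it is, and let $\ell$ be given by Lemma 5.1. From $0\le\ell(o)<\ell(q)\le1$ and (7), we get
$$0<\ell(d)<3,\qquad\ell(o')<3.$$
Since $O+\mathbb Z_+(d/3)\subseteq S$, fact (F1) gives $\ell\ge1$ on $O$. Thus $\ell\ge1$ on the ball of radius $\delta$ around $o'$ in $H_{\mathbb Q}$. It follows that $|\ell(y)|<1$ for all $y\in Y$ of length at most $\delta/2$. Consequently, any translate of $\Omega$ contained in $S$ lies entirely in $\{\ell\le0\}$ or entirely in $\{\ell\ge1\}$.

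Fix $j$, and choose a sign such that $\ell(o\pm f^j)\le\ell(o)<1$. The translates $o\pm f^j+ie+\Omega$, for integers $i\ge-1$, are contained in $S$. The first of them contains $o\pm f^j$, so it lies in $\{\ell\le0\}$. As $\ell(e)>0$, there is a least $i\ge0$ for which the translate lies in $\{\ell\ge1\}$. The point $t^j=o\pm f^j+ie$ belongs to the preceding translate. Therefore
$$\ell(t^j)\le0,\qquad \ell(t^j+w^l)\ge1\quad(l=1,\dots,h).\tag{9}$$

In particular, $\ell(w^l)\ge1$ for all $l$. By (7),
$$1\ge\ell(q)=\ell(p)+\sum_lc_l\,\ell(w^l)\ge1.$$
So $\ell(p)=0$ and $\ell(w^l)=1$ for all $l$. Since $\ell\ge0$ on $G$ and $p$ is in its relative interior, $\ell$ vanishes on $G$. Hence $\ell=\lambda$ on $H_{\mathbb Q}$.

Now (9) gives $\ell(t^j)=0$, and so $\ell(f^j)\in\lambda(o)\mathbb Z+\sigma\mathbb Z$ for every $j$. On the other hand, $\ell(p^0)=0$ and $\ell(p^0\pm\theta)\ge0$, so
$$0=\ell(\theta)=\lambda(\xi)+\sum_j\theta_j\,\ell(f^j).$$
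Thus $\lambda(\xi)\in\Theta$, contradicting (8). □

## 6 Concluding remarks

For finitely generated $S$, we showed that the $S$-CG closure of a tame polyhedron is a polyhedron, and that tameness is the exact requirement for full-dimensional polytopes when all integer dilates and all such $S$ are considered. The proof also shows that a nonempty closure of a tame polyhedron equals $P^N$ for some $N$. It gives no bound on $N$, whereas [6, 7] give explicit bounds on the intercepts of the relevant cuts for rational data.

Tameness need not be necessary for a particular $S$. For $S=\mathbb Z^n$, every polytope has a polyhedral closure [5, 9], while Theorem 1.4 shows that this is false for $S=\mathbb Z^4_+$. It would be interesting to characterize the sets $S$ for which every polytope has a polyhedral closure.

Our converse does not cover unbounded or lower-dimensional polyhedra, and we do not claim that (T2) is necessary. Finding the exact condition in those cases remains open.
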